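\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\CP}{\mathbb{CP}^1}
\newcommand{\se}{\mathfrak{se}(2)}
\newcommand{\so}{\mathfrak{so}(2)}
\newcommand{\sll}{\mathfrak{sl}_2}

\title{\LARGE \bf
Symmetries and Obstructions to Nilpotent and Strictly Triangular Forms for a Car Model with Off-Hooked Trailers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study exact normal forms for the kinematic model of a car with $n$ trailers, each hitched behind the axle of the preceding body. The lengths are assumed to satisfy finitely many explicit inequalities, which for identical trailers exclude three values of the ratio of the two lengths.
We prove that smooth coordinate changes and static feedback bring the model to a strictly triangular form near generic configurations if $n\le 4$, and on no open set if $n\ge 5$. For $n\ge 4$, the model is nowhere nilpotentizable, in contrast to on-axle hitching. For every $n\ge 2$, its only local infinitesimal symmetries are the Euclidean ones, so it is nowhere equivalent to a quasihomogeneous nilpotent approximation. The proofs continue symmetries to complex hitch angles, where Liouville's theorem applies.
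\end{abstract}

\section{INTRODUCTION}

Exact steering methods for nonholonomic systems rely on normal forms. Three classes of increasing generality are in use: chained systems~\cite{MS}, nilpotent systems~\cite{HLS,LS}, and strictly triangular systems~\cite{Marigo}. In each of them, the state is obtained from the controls by successive quadratures.

For trailers hitched on the axles, the situation is understood. The model has a chained form at generic configurations~\cite{Sordalen}. Sussmann asked whether it is nilpotentizable, and the answer is positive at all configurations and for any number of trailers~\cite{Mormul,PLR}.

With off-axle hitching, flatness and the chained form are lost as soon as there are two trailers~\cite{RFLM,VLO}. Control design has therefore turned to approximations~\cite{VLO,LMS}. In the paper~\cite{ZG}, Zuyev and Grushkovskaya computed the nilpotent approximation for two off-hooked trailers of arbitrary lengths and stabilized it by oscillating feedback; see also~\cite{GHZ}. However, the failure of flatness does not exclude an exact nilpotent or strictly triangular form. We are not aware of a result that decides whether long off-hooked trains have one.

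The model with two trailers is also known as the three-segment snake. Nurowski asked whether its symmetry algebra can be $\mathfrak g_2$ (see~\cite{Frelik}). Dole\v{z}al~\cite{Dolezal} gave a negative answer for all lengths by evaluating Cartan's quartic with computer algebra. This invariant is specific to five states.

This paper makes two contributions, both under conditions C1) and C2) on the lengths stated below. Theorem~1 shows that the local symmetry algebra is exactly $\se$ for every $n\ge2$, and that the quotients of long trains acquire no new symmetries. Theorem~2 deduces that a strictly triangular form exists on some open set if and only if $n\le4$, and that no nilpotent form exists for $n\ge4$. Only static feedback is considered.

We use several known ideas. Chains of symmetries as an obstruction are in the spirit of~\cite{HLS,Marigo}. A trailer angle evolves by M\"obius transformations (see~\cite{BLPT}). Symmetry algebras are finite-dimensional when the growth vector begins with $(2,3,5)$~\cite{AK,Kruglikov}, and analytic continuation of local symmetries goes back to Nomizu~\cite{Nomizu}. Here we continue a symmetry over the whole Riemann sphere of a hitch angle, through the points where the growth vector drops. Liouville's theorem then detaches the trailers one at a time.

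\section{KINEMATIC MODEL OF A CAR WITH $n$ OFF-HOOKED TRAILERS}

The bodies are numbered $0,\dots,n$, starting from the car. Body $j$ has axle midpoint $C_j$ and heading $e_j=(\cos\theta_j,\sin\theta_j)$, and
$$
C_j=C_{j-1}-d_{j-1}e_{j-1}-\ell_je_j,\quad \dot C_j=v_je_j,\quad \dot\theta_j=\omega_j .
$$
The lengths $d_0,\dots,d_{n-1},\ell_1,\dots,\ell_n$ are positive. Throughout the paper, we assume:
\begin{itemize}
\item[C1)] $d_i\ne\ell_j$ whenever $i\le j$;
\item[C2)] $d_j^2\ne\ell_j^2+\ell_{j+1}^2$ and $\ell_j^2\ne d_j^2+d_{j-1}^2$ for $0<j<n$.
\end{itemize}
For identical trailers, this means $d/\ell\notin\{1,\sqrt2,1/\sqrt2\}$. Both conditions pass to subtrains. They are also preserved by \emph{reversal}, that is, reading the train from its tail, which exchanges $d_j$ and $\ell_{n-j}$.

Let $\beta_j=\theta_j-\theta_{j-1}$ be the hitch angles. Computing the velocity of a hitch in two ways gives
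\begin{equation}\label{hitch}
v_j\pm\ii\ell_j\omega_j=e^{\mp\ii\beta_j}(v_{j-1}\mp\ii d_{j-1}\omega_{j-1}).
\end{equation}
Hence, the velocities of any body $k$ can serve as controls:
\begin{equation}\label{model}
\dot q=v_kX_k(q)+\omega_kY_k(q),\quad q\in M=\mathbb R^2\times\mathbb T^{n+1}.
\end{equation}
The distribution $D={\rm span}(X_k,Y_k)$ does not depend on $k$. The model of~\cite{ZG} is the case $n=2$, $k=0$. We write $M_{i,j}$ for the configuration space of the bodies $i,\dots,j$. For $i\le k\le j$, the fields $X_k,Y_k$ project to those of this subtrain.

The \emph{coordinates of body $k$} are its pose $(x,y,\theta)=(C_k,\theta_k)$ together with $\beta_1,\dots,\beta_n$. The pose components of $X_k$ and $Y_k$ are $\cos\theta\,\partial_x+\sin\theta\,\partial_y$ and $\partial_\theta$. By~\eqref{hitch}, their components along a hitch of body $k$ are, respectively,
\begin{equation}\label{SR}
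S=\epsilon\mu\sin\beta\,\partial_\beta,\qquad R=\epsilon(1+\rho\mu\cos\beta)\,\partial_\beta .
\end{equation}
Here, $(\epsilon,\mu,\rho)=(1,1/d_{k-1},\ell_k)$ for the front hitch $\beta=\beta_k$, and $(\epsilon,\mu,\rho)=(-1,1/\ell_{k+1},d_k)$ for the rear hitch $\beta=\beta_{k+1}$. Direct computation gives (cf.~\cite{Dolezal})
\begin{equation}\label{sl2}
\begin{gathered}
T:=[S,R]=-\mu(\cos\beta+\rho\mu)\,\partial_\beta,\\
[S,T]=\mu^2R,\qquad [R,T]=(1-\rho^2\mu^2)S .
\end{gathered}
\end{equation}
In the variable $\sigma=e^{\ii\beta}$, these fields are holomorphic on $\CP$. Since $\rho\mu\ne1$, they form a basis of the algebra $\sll$ of all holomorphic vector fields on $\CP$. In particular, $S$ and $R$ have no common zero.

We allow complex values of all coordinates, and the last hitch angle may range over $\CP$. For $k<n$, the fields $X_k,Y_k$ are then holomorphic on $M_{0,n-1}\times\CP$. The word \emph{generic} means outside a proper analytic subset. Real generic points form an open dense set.

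The algebra $\se$ acts freely and commutes with $X_k,Y_k$. For a subspace $\mathfrak h\subset\se$, let $V_{\mathfrak h}$ be the distribution spanned by $\mathfrak h$. If there are at least three bodies, then $D\cap V_{\se}=0$ at generic points. To see this, evaluate~\eqref{SR} at $\beta_k=0$, $\beta_{k+1}=\pi/2$.

\begin{lemma}\label{L1}
The linearization of~\eqref{model} along the straight motion of the aligned train, with $x$ omitted, is controllable by $\omega_k$. For generic $b\in M_{0,n-1}$, the Lie Algebra Rank Condition (LARC) holds at all points of $\{b\}\times\CP$.
\end{lemma}
\begin{proof}
Take $\theta_0=\dots=\theta_{n-1}=0$, $\theta_n\in\{0,\pi\}$, and $v_0=1$. The linearized ordinates $y_j$ of $C_j$ satisfy
$$
\ddot y_0=\omega_0,\qquad y_j+\ell_j\dot y_j=y_{j-1}-d_{j-1}\dot y_{j-1},
$$
with $\ell_n$ replaced by $-\ell_n$ if $\theta_n=\pi$. By C1), the transfer function $s^{-2}\prod_j(1-d_{j-1}s)/(1+\ell_js)$ has no cancellations. Its degree equals the state dimension $n+2$, which proves controllability. Passing from $\omega_0$ to $\omega_k$ is a linear feedback.

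Thus, the LARC holds over the aligned $b$ at $\beta_n=0$ and $\beta_n=\pi$. The set where it fails is analytic, translation invariant, and invariant under the flow of $X_0$~\cite{Nagano}. Up to translations, this flow fixes $b$ and acts on $\CP$ by $-\ell_n^{-1}\sin\beta\,\partial_\beta$. Every orbit tends to $\beta=0$ or is the point $\beta=\pi$. So the failure set misses this fiber, and by the proper mapping theorem it projects to a proper analytic subset.
\end{proof}

\section{CONTINUATION OF SYMMETRIES TO COMPLEX HITCH ANGLES}

Let $N$ be a complex manifold, and let $E$ be either $TN$ or $TN\oplus\sll$. In the second case, the sections of $E$ over $\Omega\subset N$ are exactly the holomorphic vector fields on $\Omega\times\CP$. In both cases, sections have a Lie bracket and differentiate functions on $N$. Let $D,V\subset E$ be subbundles with ${\rm rank}\,D=2$ and $[D,V]\subset D+V$. We consider the equation
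\begin{equation}\label{sym}
[\eta,D]\subset D+V
\end{equation}
for a section $\eta$ of $E/V$.

For a frame $X,Y$ of $D$, put $H=[X,Y]$ and $K=[X,H]$. Suppose that $X,Y,H,K$ can be completed by $W_1,\dots,W_r$ to a frame of $E/V$ near $q$, and write
$$
[Y,H]\equiv\kappa K+\sum_jf_jW_j\pmod{X,Y,H,V}.
$$
Set $\tilde Y=Y-\kappa X$. We call $q$ \emph{nondegenerate} if, for some such frames, $f_1(q)\ne0$ or $(\tilde Yf_1)(q)\ne0$.

\begin{lemma}\label{L2}
On the set of nondegenerate points at which $D$ satisfies the LARC on $N$, the holomorphic solutions of~\eqref{sym} form a locally constant sheaf. Near real points of this set, $C^\infty$ solutions are analytic.
\end{lemma}
\begin{proof}
We need two facts on linear PDE systems with holomorphic coefficients, regarded as coherent $\mathcal D$-modules~\cite[Secs.~2.2, 2.3, 4.1]{HTT}. Let $\Sigma\subset T^*N$ be the characteristic variety. For a first-order system, it lies in the set where the principal symbol has a nonzero kernel.
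\begin{itemize}
\item If two holomorphic functions vanish on $\Sigma$, so does their Poisson bracket~\cite{SKK,Gabber}.
\item If $\Sigma$ lies in the zero section, the module is a vector bundle with a flat connection. The system is then locally equivalent to a completely integrable system $dU=\Gamma U$, where $U$ is a finite column of differential expressions in the unknowns.
\end{itemize}
The conclusion of the second fact implies both assertions of the lemma.

Write $\eta=aX+bY+cH+eK+\sum g_jW_j$. The $H$-components of $[X,\eta]$ and $[Y,\eta]$ express $b$ and $a$ through $c,e,g$. The $K$-component of $[X,\eta]$ gives $c\simeq-Xe$, where $\simeq$ ignores terms of order zero in $(e,g)$. The remaining equations are
$$
\tilde Ye\simeq0,\qquad Xg_j\simeq0,\qquad \tilde Yg_j\simeq f_jXe .
$$
For a section $Z$, let $p_Z$ be the corresponding fiberwise linear function on $T^*N$. The symbol of this system is injective if $p_{\tilde Y}\ne0$ or $f_1p_X\ne0$. So these two functions vanish on $\Sigma$, together with their Poisson bracket
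$$
(\tilde Yf_1)\,p_X+f_1\,p_{[\tilde Y,X]} .
$$
Treating the points with $f_1\ne0$ and $f_1=0$ separately, we obtain $p_X=0$ on $\Sigma$ over a neighborhood of $q$. Then $p_Z$ vanishes on $\Sigma$ for every iterated bracket $Z$ of $X$ and $\tilde Y$. By the LARC, $\Sigma$ lies in the zero section.
\end{proof}

The next lemma is proved in the Appendix. In each of its cases, $E/V$ has rank five.

\begin{lemma}\label{L3}
In each of the following cases, the generic fiber $\{b\}\times\CP$ of the last hitch consists of nondegenerate points:
\begin{itemize}
\item[(a)] $E=TM_{0,2}$ and $V=0$;
\item[(b)] $E=TM_{0,3}$ and $V=V_{\so}$ (rotations about a point);
\item[(c)] $E=TM_{0,4}$ and $V=V_{\mathbb R^2}$ (translations);
\item[(d)] $E=TM_{0,5}$ and $V=V_{\se}$;
\item[(e)] $E=TM_{1,3}\oplus\sll$ and $V=V_{\se}$, where $\sll$ acts on $\beta_1$.
\end{itemize}
\end{lemma}

Nondegeneracy of a point persists when bodies are added at either end or $V$ is decreased. Indeed, one lifts the frames and takes the additional $W_j$ in the kernel of the projection, which changes neither $\kappa$ nor $f_1$.

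Suppose that a fiber $\{b\}\times\CP$ of the last hitch $\beta_j$ consists of nondegenerate points and is generic in the sense of Lemma~\ref{L1}. Since $\CP$ is simply connected, Lemma~\ref{L2} extends every solution germ at a point of this fiber to $\Omega\times\CP$, where $\Omega$ is a neighborhood of $b$. Denote the $\beta_j$-component of $\eta$ by $\eta_j$. By Liouville's theorem:
\begin{itemize}
\item all other components are independent of $\beta_j$ and form a solution of~\eqref{sym} for the shorter train;
\item $\eta_j\partial_{\beta_j}$ is an element of $\sll$ whose coefficients are functions on $\Omega$.
\end{itemize}
We then say that body $j$ is \emph{detached}. By reversal, the first body can be detached in the same way.

\section{COMPUTATION OF THE SYMMETRIES}

\begin{theorem}\label{T1}
Assume C1) and C2). Let $\mathfrak h$ be a subalgebra of $\se$, and let one of the following hold:
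$$
n\ge2\text{ and }\mathfrak h=0;\quad n\ge4\text{ and }\mathfrak h\ne\se;\quad n\ge5 .
$$
If a $C^\infty$ vector field $\eta$ on a connected open subset of $M$ satisfies $[\eta,D]\subset D+V_{\mathfrak h}$, then $\eta$ is the sum of an element of $\se$ and a section of $V_{\mathfrak h}$. In particular, for $n\ge2$, the local symmetry algebra of $D$ is $\se$.
\end{theorem}
\begin{proof}
A proper subalgebra of $\se$ consists either of translations or of rotations about one point, which we take as the origin. So $\eta$ solves~\eqref{sym} with $V=V_{\mathfrak k}$, where $n\ge n_0$ and $(\mathfrak k,n_0)$ is one of
$$
(0,2),\quad(\so,4),\quad(\mathbb R^2,4),\quad(\se,5).
$$
We work near a real point that is generic for the finitely many uses of Lemmas~\ref{L1} and~\ref{L3} below. For a body $k$, define functions $a_{rs}$ by
\begin{equation}\label{A}
\begin{aligned}
[X_k,\eta]&\equiv a_{11}X_k+a_{21}Y_k,\\
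[Y_k,\eta]&\equiv a_{12}X_k+a_{22}Y_k\pmod V .
\end{aligned}
\end{equation}

\emph{Step 1: reduction to a central body.}
Lemma~\ref{L3}(a)--(d) allows us to detach the bodies $n,\dots,n_0+1$, which leaves a solution on $M_{0,n_0}$.

If $n_0=2$, case (a) detaches either body $2$ or body $0$ from this solution.

If $n_0\in\{4,5\}$, we first detach body $0$ by the reversed cases (b)--(d). Then $\eta$ is a section of $TM_{1,n_0}\oplus\sll$ modulo $V$. It solves~\eqref{sym} in this bundle, since for $k\ge1$ the functions $a_{rs}$ are determined on $M_{1,n_0}$ and do not depend on $\beta_1$. Case (e) now detaches the bodies $n_0,\dots,3$ in turn. For the bodies after the third, this uses only the nondegeneracy of generic points of $M_{1,3}$. The same argument applies to the reversed train.

Call body $k$ \emph{central} if $(n_0,k)$ is $(2,1)$, $(4,2)$, $(5,2)$, or $(5,3)$. In the coordinates of a central body, detaching from the tail removes the dependence on the angles behind it. Detaching from the head removes the dependence on the angles in front of it. Consequently, $\eta_k\partial_{\beta_k}$ and $\eta_{k+1}\partial_{\beta_{k+1}}$ belong to $\sll$. Their coefficients, the functions $a_{rs}$, and the pose components of $\eta$ modulo $V$ depend only on $(x,y,\theta)$.

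\emph{Step 2: equations at a central body.}
On functions of the pose, the operators $X=X_k$, $Y=Y_k$, and $H=[X,Y]$ satisfy $[X,H]=0$ and $[Y,H]=X$. Hence,
\begin{equation}\label{ident}
Z(Y^2+1)=Y(2ZY-YZ)\quad\text{for }Z=X,H .
\end{equation}
Write the component of $\eta$ along either hitch of body $k$ as $aS+bR+cT$. By~\eqref{sl2}, the corresponding components of~\eqref{A} give $a=Yc$, $b=-Xc$, and
\begin{equation}\label{ac}
\begin{aligned}
a_{11}&=XYc,& a_{12}&=(Y^2+1-\rho^2\mu^2)c,\\
a_{21}&=(\mu^2-X^2)c,& a_{22}&=-YXc .
\end{aligned}
\end{equation}
Let $c_+$ and $c_-$ correspond to the rear and front hitches, and put $u=c_+-c_-$. Then $XYu=YXu=0$. It follows that $Hu=0$, $HYu=-Xu$, and $X^2u=[Y,H]Xu=0$. Comparing the two expressions for $a_{21}$, and then those for $a_{12}$, we get
$$
\gamma:=\frac{c_+}{\ell_{k+1}^2}=\frac{c_-}{d_{k-1}^2},\qquad (Y^2+1)u=(d_k^2-\ell_k^2)\gamma .
$$
By~\eqref{ident}, both $X$ and $H$ annihilate $(Y^2+1)u$. Since $d_k\ne\ell_k$, the function $\gamma$ depends only on $\theta$, and
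\begin{equation}\label{ode}
(\ell_{k+1}^2-d_{k-1}^2)(\gamma''+\gamma)=(d_k^2-\ell_k^2)\gamma .
\end{equation}
Moreover, $a_{11}=a_{22}=0$, $a_{21}=\gamma$, and $a_{12}$ depends only on $\theta$.

\emph{Step 3: the function $\gamma$ vanishes.}
If $\mathfrak k\subset\mathbb R^2$, put $h=\eta\theta$. Then~\eqref{A} gives $Yh=0$ and $\gamma=Xh=h_x\cos\theta+h_y\sin\theta$. So $\gamma''+\gamma=0$, and~\eqref{ode} yields $\gamma=0$.

If $\mathfrak k=\so$, we use the invariants $r_1=x\cos\theta+y\sin\theta$ and $r_2=y\cos\theta-x\sin\theta$. They satisfy $Xr_1=1$, $Xr_2=0$, $Yr_1=r_2$, and $Yr_2=-r_1$. Put $h=\eta r_2$. Applying~\eqref{A} to $r_2$ and $r_1$ gives $\eta r_1=-Yh$ and
$$
Xh=-\gamma r_1,\quad XYh=-\gamma r_2,\quad (Y^2+1)h=-a_{12}.
$$
By~\eqref{ident}, $0=X(Y^2+1)h=(\gamma''+\gamma)r_1$. Again $\gamma=0$.

If $\mathfrak k=\se$, there are two central bodies, with functions $\gamma_2(\theta_2)$ and $\gamma_3(\theta_3)$. Step~2 gives two formulas for their common hitch $\beta=\theta_3-\theta_2$:
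$$
\begin{aligned}
-\eta_3&=\gamma_3(d_2\cos\beta+\ell_3)-d_2\gamma_3'\sin\beta\\
&=\gamma_2(\ell_3\cos\beta+d_2)+\ell_3\gamma_2'\sin\beta .
\end{aligned}
$$
The first line is a trigonometric polynomial of degree at most one in $\theta_2$, with constant term $\ell_3\gamma_3$. The second line shows that its coefficients are such polynomials in $\theta_3$. Thus, $\gamma_3''+\gamma_3$ is constant, and so is $\gamma_3$ by~\eqref{ode}. Likewise, $\gamma_2$ is constant. Then $d_2\gamma_3=\ell_3\gamma_2$ and $\ell_3\gamma_3=d_2\gamma_2$. Both constants vanish because $d_2\ne\ell_3$.

\emph{Step 4: return to the whole train.}
By~\eqref{ac}, all $a_{rs}$ vanish for a central body $k$. Let $j>k$, and suppose that $\eta_i=0$ for $k<i<j$. The $\beta_j$-components of $X_k,Y_k$ depend only on $\beta_{k+1},\dots,\beta_j$. So~\eqref{A} says that $\eta_j\partial_{\beta_j}$ commutes with $X_k$ and $Y_k$ on $M_{0,j}$. Since body $j$ was detached, this field is holomorphic on $\Omega\times\CP$, and it has a zero on every fiber. Its zero set is invariant under the flows of $X_k,Y_k$, so the LARC forces $\eta_j=0$. By induction and reversal, all $\eta_j$ vanish.

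This holds near generic points, and therefore on the whole domain. Hence, $\eta=\sum_s\lambda_s\xi_s$, where $\xi_1,\xi_2,\xi_3$ is a basis of $\se$ and $\lambda_s$ are functions. At generic points,
$$
[X_k,\eta]=\sum_s(X_k\lambda_s)\xi_s\in(D+V_{\mathfrak h})\cap V_{\se}=V_{\mathfrak h},
$$
and similarly for $Y_k$. By the LARC, the class of $\lambda$ in $\se/\mathfrak h$ has zero differential on a dense set. So it is constant.
\end{proof}

\section{NILPOTENT AND STRICTLY TRIANGULAR FORMS}

A $C^\infty$ change of coordinates and an invertible static feedback transform~\eqref{model} locally into
\begin{equation}\label{form}
\dot z=u_1g_1(z)+u_2g_2(z),\quad z\in\mathbb R^m,\quad m=n+3,
\end{equation}
where $g_1,g_2$ is an arbitrary frame of $D$. We call the form~\eqref{form}:
\begin{itemize}
\item \emph{strictly triangular} if the $j$-th components of $g_1,g_2$ depend only on $z_1,\dots,z_{j-1}$;
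\item \emph{nilpotent} if $g_1,g_2$ generate a nilpotent Lie algebra, of any dimension and step;
\item \emph{quasihomogeneous} if the $j$-th components are weighted homogeneous polynomials of degree $w_j-1$, for some positive integer weights $w_j$ of $z_j$.
\end{itemize}
Nilpotent approximations in privileged coordinates, such as the one in~\cite{ZG}, are quasihomogeneous. Near a point where the LARC holds, a nilpotent form is a local homogeneous space of a nilpotent Lie group. In Malcev coordinates, it becomes strictly triangular with polynomial components (see, e.g.,~\cite{Kawski}).

\begin{theorem}\label{T2}
Assume C1) and C2). Then system~\eqref{model} has:
\begin{itemize}
\item[(i)] a strictly triangular form near generic points if $n\le4$;
\item[(ii)] no strictly triangular form on any open set if $n\ge5$;
\item[(iii)] no nilpotent form on any open set if $n\ge4$;
\item[(iv)] no quasihomogeneous form on any open set if $n\ge2$.
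\end{itemize}
\end{theorem}
\begin{proof}
(i) By the theorems of Darboux and Engel, an analytic bracket generating distribution of rank two in dimension at most four has a chained form near generic points. This settles $n\le1$. For $2\le n\le4$, we apply it to the projection of $D$ to the space of hitch angles, and lift the chained frame to $D$. Then $v_0$ and $\omega_0$ are linear in the new controls, with coefficients depending only on $\beta$. Appending $\theta_0$ and then the two coordinates of $C_0$ gives a strictly triangular form.

(ii) Let~\eqref{form} be strictly triangular on a coordinate box, and let $\mathcal F_r$ be spanned by the last $r$ coordinate fields. Then
$$
[\partial_{z_{m-r}},D]\subset D+\mathcal F_r .
$$
Suppose that $\mathcal F_r=V_{\mathfrak h_r}$ for a subalgebra $\mathfrak h_r$, as is the case for $r=0$. By Theorem~\ref{T1}, $\partial_{z_{m-r}}$ equals an element of $\se$ modulo $\mathcal F_r$. So $\mathcal F_{r+1}=V_{\mathfrak h_{r+1}}$ for a subspace $\mathfrak h_{r+1}$ of dimension $r+1$. It is a subalgebra, because $\mathcal F_{r+1}$ is involutive and the action is free. After four steps, we obtain a four-dimensional subspace of $\se$, which is impossible.

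(iii) By (ii), only $n=4$ remains. Suppose that~\eqref{form} is polynomial and strictly triangular near a generic point. Theorem~\ref{T1} still justifies the first three steps of the above induction. The only two-dimensional subalgebra of $\se$ is $\mathbb R^2$. Hence, $z_1,\dots,z_5$ are coordinates on the space of the angles $\theta_j$. On that space,
$$
L:=\partial_{z_5}=\alpha\sum_j\partial_{\theta_j}
$$
with a constant $\alpha\ne0$. Direct the $x$-axis along the translation $\partial_{z_7}$. The ordinate of $C_0$ is then $y=\lambda z_6+\varphi(z_1,\dots,z_5)$ with a constant $\lambda\ne0$. Thus,
\begin{equation}\label{gy}
g_sy=P_s(z_1,\dots,z_5)+g_s\varphi,\quad s=1,2,
\end{equation}
where $P_s$ are polynomials.

The fields $g_s$ project to the space of angles and commute with $L$ there. So their coefficients in the frame $X_0,Y_0$ depend only on $\beta$. Therefore, $g_sy$ is a function of $\beta$ times $\sin\theta_0$, and $L^2(g_sy)=-\alpha^2g_sy$. Applying $L^{2l}$ to~\eqref{gy}, with $2l>\max_s\deg P_s$, we obtain
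$$
g_s\bigl((-\alpha^2)^ly-L^{2l}\varphi\bigr)=0,\quad s=1,2 .
$$
This nonconstant first integral contradicts the LARC.

(iv) Let $w_m$ be the largest weight of a quasihomogeneous form. Then $\partial_{z_m}$ and $\Xi=\sum w_jz_j\partial_{z_j}$ are symmetries of $D$, and $[\partial_{z_m},\Xi]=w_m\partial_{z_m}$. By Theorem~\ref{T1}, both belong to $\se$. But no adjoint operator of $\se$ has a nonzero real eigenvalue.
\end{proof}

\section{CONCLUSIONS}

Under conditions C1) and C2), four is the largest number of off-hooked trailers that admits a strictly triangular form. The analogue of Sussmann's question has a negative answer from four trailers on, however small the offsets are. The lengths $d_j=0.1$, $\ell_j=1$ used in~\cite{ZG} satisfy both conditions for every $n$. For them, the nilpotent approximation constructed there is nowhere feedback equivalent to the original model.

Several questions remain open. For $n=2$ and $n=3$, we have not excluded nilpotent forms that are not quasihomogeneous. We do not know whether C2) can be dropped, and lengths violating C1), such as the second choice $d_j=\ell_j=1$ in~\cite{ZG}, are not covered. Finally, Theorem~\ref{T2} does not address dynamic feedback or integration by means of auxiliary states.

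\section*{APPENDIX}

\emph{Proof of Lemma~\ref{L3}, case (a).}
Take $X=X_1$ and $Y=Y_1$, and mark the quantities~\eqref{SR} for the hitch $\beta_j$ by the index $j$. By~\eqref{sl2}, $K=\mu_1^2R_1+\mu_2^2R_2$ and
$$
\begin{aligned}
[Y,H]&=X-\rho_1^2\mu_1^2S_1-\rho_2^2\mu_2^2S_2\\
&=X-\chi_1K+\mu_2^2(\chi_1R_2-\rho_2^2S_2),
\end{aligned}
$$
where $\chi_j=\rho_j^2S_j/R_j$ is a nonconstant meromorphic function of $\beta_j$. If $R_1\ne0$, a local coordinate field $W_1$ on the last fiber completes $X,Y,H,K$ to a frame, and $\tilde Y=Y+\chi_1X$.

At a zero of $f_1$, we have $R_2\ne0$, since $S_2$ and $R_2$ have no common zero. Near this point, $f_1$ is a nonvanishing multiple of $\chi_1-\chi_2$. Where $\chi_1=\chi_2=\chi$, we compute $\tilde Y\chi_j=-(\rho_j^2+\chi^2)T_j/R_j$. The coefficients of $S,R,T$ satisfy $T^2=\mu^2R^2-(1-\rho^2\mu^2)S^2$, so
$$
(\tilde Y\chi_j)^2=(\rho_j^2+\chi^2)^2\bigl(\mu_j^2-(1-\rho_j^2\mu_j^2)\rho_j^{-4}\chi^2\bigr).
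$$
The multiple roots of this polynomial in $\chi$ are exactly $\pm\ii\rho_j$. As $\rho_1=\ell_1\ne d_1=\rho_2$, the two polynomials differ. Hence, for generic $\beta_1$, we have $\tilde Yf_1\ne0$ at every zero of $f_1$.

\emph{Cases (b)--(e).}
We pass to the quotient by $V$. Let $\beta_{k+1}$ and $\beta_{k+2}$ be the last two hitches. Omitting both leaves a bundle of rank three, which we call the \emph{core}. Omitting only the last leaves a bundle $B$ of rank four.

For a hitch~\eqref{SR} and a number $\ell$, put $P=\ell S-\ii R$ and $\nu=1+(\ell^2-\rho^2)\mu^2$. Then $P,S,T$ is a basis of $\sll$, and~\eqref{sl2} gives
\begin{equation}\label{P}
[P,S]=\ii T,\qquad [P,\ii T]=\nu S-\ell\mu^2P .
\end{equation}

\emph{Step 1: the core.}
We claim that
$$
Z=\ii d_kX_k+Y_k,\quad Z_1=[Z,X_k]-\ii X_k,\quad Z_2=[Z,Z_1]
$$
are independent at some point of the core.

In case (e), apply~\eqref{P} to the front hitch of body $k=1$ with $\ell=d_1$. Then $Z=\ii P$, $Z_1=\ii(\ii T-S)$, and $Z_2\equiv\ii T-\nu S$ modulo $P$. These are independent, because $\nu\ne1$ by C1).

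In the other cases, take the train aligned with the $x$-axis and put $H_k=[X_k,Y_k]$. By the reflection symmetry, $X_k$ and $[Y_k,H_k]$ are multiples of $\partial_x$ there. So, modulo $\partial_x$, the vectors $Z,Z_1,Z_2$ have the same span as $Y_k,H_k,[X_k,H_k]$. By Lemma~\ref{L1} and Kalman's criterion, the latter are independent in every three-dimensional quotient of the linearized system. This proves the claim for (c) and (d).

It also shows that, for two bodies, the linear function $\xi\mapsto\det(\xi,Z,Z_1,Z_2)$ on $\se$ is nonzero at $\xi=\partial_x$. The rotations about all points span $\se$, so this function is nonzero at one of them. Translating the configuration moves its center to the prescribed point, which proves the claim for (b).

\emph{Step 2: the next to last hitch.}
Put $t=e^{\ii\beta_{k+1}}$ and $\ell=\ell_{k+1}$. Consider the linear forms $\phi=v_k-\ii d_k\omega_k$ and $\psi=v_k+\ii d_k\omega_k$ on $D$. By~\eqref{hitch},
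$$
\dot t=\frac{\phi-t^2\psi}{2\ell}-\ii t\omega_k .
$$
Near $t=0$, take the frame $Y=X_k/(X_kt)$, $X=Z-(Zt)Y$ of $D\subset B$, so that $Yt=1$ and $Xt=0$. In terms of the fields on the core,
$$
Y=\partial_t+2\ell X_k+O(t^2),\quad X=Z+2\ii\ell tX_k+O(t^2).
$$
At $t=0$, we get $(X,H,K)=(Z,2\ell Z_1,2\ell Z_2)$. By Step~1, $X,Y,H,K$ is a frame of $B$ near some point with $t=0$. After subtracting a holomorphic multiple of $X$ from $Y$, we may assume that $[Y,H]=\alpha_1H+\alpha_2X$ with holomorphic $\alpha_1,\alpha_2$. There is no $Y$-term because $[Y,H]t=0$.

\emph{Step 3: the last hitch.}
Let $S,R,T,P$ now refer to the rear hitch of body $k+1$. Then
$$
\nu=1+(\ell_{k+1}^2-d_{k+1}^2)/\ell_{k+2}^2\notin\{0,1\}
$$
by C1) and C2). We have $\omega_{k+1}=\omega_k-\ii\dot t/t$ and $v_{k+1}=t\psi+\ii\ell\omega_{k+1}$. So the last hitch moves by
$$
v_{k+1}S+\omega_{k+1}R=t\psi S+(\dot t/t+\ii\omega_k)P .
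$$
The lifts of $X,Y$ to $E/V$ and their bracket are therefore
$$
\begin{aligned}
\hat X&=X+h_1P+2\ii d_ktS+O(t^2),\\
\hat Y&=Y+(t^{-1}+h_2)P+O(t),\\
\hat H&=H+h_3P-2\ii d_k(S+[P,S])+O(t).
\end{aligned}
$$
Here, $h_1,h_2,h_3$ are holomorphic functions, and the remainders are holomorphic with values in $\sll$. The field $F=[\hat Y,\hat H]-\alpha_1\hat H-\alpha_2\hat X$ takes values in $\sll$. Since $Ht=0$,
$$
tF=-2\ii d_kQ+O(t),\quad t[\hat Y,tF]=-2\ii d_k[P,Q]+O(t),
$$
where, by~\eqref{P},
$$
Q=\ii T+\ii[P,T],\qquad [P,Q]=\ii\nu T+\ii[P,T].
$$

Suppose that $Q$ and $[P,Q]$ vanish at the same point of $\CP$. As $\nu\ne1$, both $T$ and $[P,T]$ vanish there. The zeros of $T$ are simple because $\rho\mu\ne1$, so $P$ vanishes there too. Then~\eqref{P} and $\nu\ne0$ give $S=0$ at this point. This is impossible for a basis of $\sll$.

Thus, $F$ and $[\hat Y,F]$ have no common zero on the fibers over an open set of base points with small $t\ne0$. In a local coordinate $\sigma$ on the fiber, take $W_1=\partial_\sigma$. Then $\kappa=0$ and $F=f_1W_1$, and $[\hat Y,F]=(\hat Yf_1)W_1$ at the zeros of $f_1$. So these fibers consist of nondegenerate points.

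It remains to pass to generic base points. By Step~2, brackets of length at most three span $B$ generically. Wherever they do, the line of $Y$ is defined intrinsically by the condition $[Y,H]\in{\rm span}(X,Y,H)$ in $B$, and $F$ is defined up to a nonvanishing factor on the base. Hence, the vanishing of the resultant of the quadratic polynomials $F$ and $[\hat Y,F]$ is an analytic condition that does not depend on the frames. It fails on an open set, and therefore at generic base points. \hfill$\blacksquare$

\end{document}
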